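# Almost Sure Estimation of the Kullback-Leibler Divergence with a Fixed Number of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study almost sure convergence of $k$-nearest-neighbor estimates of the Kullback-Leibler divergence $D(P\|Q)$ for fixed $k$. Pérez-Cruz stated that the usual estimate converges for any two densities with $P\ll Q$. We show that this can fail even when $P=Q$ and the sample sizes are equal, and we replace the statement by two results. First, for finite divergence, we give a necessary and sufficient condition for the usual estimate to converge along all sequences of sample sizes. The condition involves only $P$, and it allows infinite differential entropy and an infinite logarithmic moment. Under it, with $n$ samples from $P$ and $m$ from $Q$, convergence is uniform exactly in the range $\log\log m=o(n)$. Second, we replace distances by ranks. The resulting fixed-$k$ estimate converges almost surely for every pair of probability measures on $\mathbb R^d$, with finite or infinite divergence and with no relation between $n$ and $m$.

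## 1 Introduction

Two-sample testing, feature selection and likelihood-free inference all call for estimating a divergence from data. The $k$-nearest-neighbor ($k$-nn) estimate of Wang, Kulkarni and Verdú [15] and Leonenko, Pronzato and Savani [7] is a common choice, because for fixed $k$ it has nothing to tune. It descends from the entropy estimate of Kozachenko and Leonenko [5].

Pérez-Cruz [11, Theorem 1] stated that this estimate converges almost surely whenever $P$ and $Q$ have densities and $P\ll Q$. His argument applies the law of large numbers to dependent summands that change with the sample size and are only known to converge in distribution. Gaps in early consistency proofs for $k$-nn estimates were pointed out in [10]. Bulinski and Dimitrov [2] proved mean-square consistency, assuming logarithmic moments slightly beyond the second and power moments of the maximal and minimal functions of both densities. Rates are known under smoothness assumptions [1, 16]. The closest almost sure result we know concerns entropy. For $k=1$ and finite entropy, Devroye and Györfi [3] proved strong consistency when the support is bounded, and showed that $L_1$ consistency is equivalent to $\mathbb E\log^+\|X\|<\infty$.

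Other estimates count points instead of measuring distances. The data-dependent partitions of [14] are strongly consistent, but the number of points per cell has to grow. The nearest-neighbor ratios of Noshad et al. [9] need $k\to\infty$, and that paper proposes convergence for fixed $k$ as a topic for future work.

This paper has two main results. First, we determine when the statement of [11] is true. Let $X\sim P$ have density $p$, and let $a_j=\mathbb P(2^j\le 1+\|X\|<2^{j+1})$. If $D(P\|Q)<\infty$, the usual estimate converges almost surely along every sequence of sample sizes if and only if

$$\mathbb E\log^+\!\big(p(X)(1+\|X\|)^d\big)<\infty \tag{C1}$$

and

$$\sum_{j\ge0}a_j\log(1/a_j)<\infty. \tag{C2}$$

Neither $Q$ nor $k$ appears in these conditions, and (C2) already follows from $\mathbb E\log\log(e+\|X\|)<\infty$. We also find the exact range of sample sizes over which convergence is uniform. In particular, the unrestricted almost sure double limit fails for every pair of densities with finite divergence.

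Second, we give a fixed-$k$ estimate, built from the same nearest-neighbor balls, whose unrestricted almost sure double limit is $D(P\|Q)$ for all $P$ and $Q$. This is the conclusion of [11] with its hypotheses on $P$ and $Q$ removed.

We take three ideas from [3]: separating the probability content of a ball from its average density, dominating the latter by maximal functions, and controlling the former by a higher-moment Efron-Stein inequality. Digamma functions of neighbor counts come from Kraskov, Stögbauer and Grassberger [6]. They also occur, together with distances, in the adaptive estimate of [15]. One of our two counts was used by Ross [12] for the mutual information between a label and a continuous variable.

Section 2 treats the usual estimate and Section 3 the rank estimate. Section 4 gives examples, including the counterexample with equal sample sizes. Section 5 summarizes the results and their limits.

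## 2 Estimation of the Divergence from Distances

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences from $P$ and $Q$ on $\mathbb R^d$. The divergence is $D=D(P\|Q)=\int\log w\,dP$ if $w=dP/dQ$ exists, and $D=\infty$ otherwise. Fix $k\ge1$, and let $n>k$ and $m\ge k$.

Let $r_i$ be the distance from $X_i$ to its $k$-nn in $\{X_1,\dots,X_n\}\setminus\{X_i\}$. Let $s^{(m)}(x)$ be the distance from $x$ to its $k$-nn in $\{Y_1,\dots,Y_m\}$, and put $s_i=s^{(m)}(X_i)$. The estimate studied in [11] is

$$\widehat D_{n,m}=\frac dn\sum_{i=1}^n\log\frac{s_i}{r_i}+\log\frac m{n-1}. \tag{1}$$

We write $N=\min(n,m)$, $\langle x\rangle=1+\|x\|$ and $\operatorname{av}\xi_i=n^{-1}\sum_{i\le n}\xi_i$. Balls $B(x,t)$ are closed, and $v_d$ is the volume of the unit ball. The digamma function is $\psi$, and $G$ is a Gamma$(k,1)$ variable, so that $\mathbb E\log G=\psi(k)$. Constants $C$ do not depend on $n$ or $m$.

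With two sample sizes, we must say how they tend to infinity. A *schedule* is a deterministic nondecreasing sequence $m_n\to\infty$. A deterministic set $I$ of pairs $(n,m)$ is *admissible* if $\{m:(n,m)\in I\}$ meets at most $e^{o(n)}$ of the intervals $[2^j,2^{j+1})$. The graph of any schedule is admissible. So is the region $\{m\le\bar m(n)\}$ when $\log\log\bar m(n)=o(n)$.

The theorem needs five lemmas. In Lemmas 1–4 we assume only that $D<\infty$ and that $P$ and $Q$ give zero mass to every sphere. For $x$ in the support of $P$, define

$$R(x,t)=\frac{P(B(x,t))}{Q(B(x,t))},\qquad W(x)=\sup_{t>0}\max\{R(x,t),1/R(x,t)\}.$$

We use two consequences of the Besicovitch covering theorem [8, Theorems 2.12 and 2.19]. The first is that $R(x,t)\to w(x)$ as $t\downarrow0$, for $P$-almost every $x$. The second is that there is a constant $\beta=\beta(d)$ such that, for Radon measures $\mu,\nu$ and $y>0$,

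$$\mu\Big\{x:\sup_{t>0}\frac{\nu(B(x,t))}{\mu(B(x,t))}\ge y\Big\}\le\frac{\beta\,\nu(\mathbb R^d)}y. \tag{2}$$

Taking $\nu$ to be a unit mass at $z$ gives a form of Stone's lemma [13]:

$$\mu\{x:\text{some ball centered at }x\text{ contains }z\text{ and has }\mu\text{-mass at most }u\}\le\beta u. \tag{3}$$

**Lemma 1.** $\mathbb E\log W(X)<\infty$.

*Proof.* By (2), $P\{\sup_t1/R\ge y\}\le\beta/y$, and

$$P\{\sup_tR\ge y\}\le P\{w>\sqrt y\}+\sqrt y\,Q\{\sup_tR\ge y\}\le P\{w>\sqrt y\}+\beta/\sqrt y.$$

Integrate against $dy/y$ on $(1,\infty)$, and use $\mathbb E\log^+w(X)<\infty$. $\square$

**Lemma 2.** *Let $h(x,t)$ be Borel and continuous in $t>0$, with $h(x,t)\to h_0(x)$ as $t\downarrow0$ for $P$-almost every $x$. Suppose that $\sup_{t\le L\langle x\rangle}|h(x,t)|$ is $P$-integrable for every $L$. Then, almost surely, $\operatorname{av}h(X_i,r_i)$ and $\operatorname{av}h(X_i,s_i)$ tend to $\mathbb Eh_0(X)$ as $N\to\infty$.*

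*Proof.* Put $h^*(x,t)=\sup_{t'\le t}|h(x,t')-h_0(x)|$. For $l\ge k$, let $t_l(x)$ be the larger of the $k$-nn distances from $x$ to $\{X_1,\dots,X_l\}$ and to $\{Y_1,\dots,Y_l\}$. Almost surely $t_l\downarrow0$ on the support of $P$, and $t_l(x)\le L\langle x\rangle$ for a random $L$ that does not depend on $l$ or $x$.

If $l<i\le n$ and $m\ge l$, then $r_i,s_i\le t_l(X_i)$. For each fixed $i\le l$, the error $h^*(X_i,\max(r_i,s_i))$ tends to zero. The strong law, applied conditionally on the first $l$ points of both samples, therefore gives

$$\limsup_{N\to\infty}\operatorname{av}h^*(X_i,\max(r_i,s_i))\le\int h^*(x,t_l(x))\,dP(x).$$

The right side tends to zero as $l\to\infty$ by dominated convergence. Finally, $\operatorname{av}h_0(X_i)\to\mathbb Eh_0(X)$. $\square$

Lemmas 1 and 2, with $h=\log R$, give the following.

**Corollary 1.** *Almost surely, $\operatorname{av}\log R(X_i,r_i)\to D$ and $\operatorname{av}\log R(X_i,s_i)\to D$ as $N\to\infty$.*

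Next we consider the probability contents of the balls,

$$U_i=P(B(X_i,r_i)),\qquad V^{(m)}(x)=Q(B(x,s^{(m)}(x))),\qquad V_i=V^{(m)}(X_i),$$

and the counts

$$A_i=\#\{j\le n:j\ne i,\ X_j\in B(X_i,s_i)\},\qquad A_i'=\#\{j\le m:Y_j\in B(X_i,r_i)\}.$$

Given $X_i$, the variables $U_i$ and $V_i$ are the $k$-th smallest of $n-1$ and of $m$ independent uniform variables, respectively. Hence each of $\tau=nU_i$ and $\tau=mV_i$ converges in law to $G$. A union bound and a binomial tail bound give

$$\mathbb P(\tau\le t)\le t,\qquad\mathbb P(\tau>t)\le2^ke^{-t/4}. \tag{4}$$

Call $(n,m)$ *balanced* if $\max(n,m)\le N^{3/2}$.

**Lemma 3.** *Let $\xi_i=h_{n,m}(X_i,r_i,s_i,A_i,A_i')$, where $h_{n,m}$ is Borel and $|h_{n,m}|\le C\log N$. Then, almost surely, $\operatorname{av}\xi_i-\mathbb E\xi_1\to0$ as $N\to\infty$ through balanced pairs.*

*Proof.* Call $i$ good if $W(X_i)\le N^{1/20}$. The other indices contribute at most

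$$20C\operatorname{av}\big[\log W(X_i)\,\mathbf 1\{W(X_i)>N^{1/20}\}\big]$$

in absolute value. By Lemma 1 and the strong law, this tends to zero almost surely and in mean. It remains to treat $Z=\operatorname{av}[\xi_i\mathbf 1\{i\text{ good}\}]$.

Let $Z^{(l)}$ be obtained by replacing the $l$-th of the $n+m$ observations, $z$, by an independent copy $z'$. The $l$-th increment of the Doob martingale of $Z$ is a conditional expectation of $Z-Z^{(l)}$. Burkholder's inequality [4, Theorem 2.10] and Minkowski's inequality therefore give

$$\|Z-\mathbb EZ\|_{30}\le C\Big(\sum_l\|Z-Z^{(l)}\|_{30}^2\Big)^{1/2}. \tag{5}$$

Let $E$ be the event that $U_i,V_i\le N^{-19/20}$ for all $i\le n$. By (4), $\mathbb P(E^c)$ decays faster than any power of $N$. On $E$, the ball $B(X_i,\max(r_i,s_i))$ of a good index has $P$-mass at most $u=N^{-9/10}$.

If $X_i$ is not the replaced observation, its term changes only if this ball contains $z$ or $z'$. On $E$, this forces $X_i$ into a set that depends only on $z,z'$ and $u$, and that has $P$-mass at most $2\beta u$ by (3). Given $z$ and $z'$, the number of unreplaced $X_i$ in this set is binomial. Since $nu\ge1$, its $L_{30}$ norm is at most $Cnu$. Thus $\|Z-Z^{(l)}\|_{30}\le Cu\log N$, and (5) yields

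$$\|Z-\mathbb EZ\|_{30}\le CN^{3/4-9/10}\log N\le CN^{-1/10}.$$

At most $2N^{3/2}$ balanced pairs have a given $N$. So $\mathbb E|Z-\mathbb EZ|^{30}$ is summable over all balanced pairs, which proves the lemma. $\square$

**Lemma 4.** *Let $g$ be continuous on $(0,\infty)$ with $|g(t)|\le C(t+|\log t|)$, and put $J_m(g)=\int g(mV^{(m)})\,dP$. The following hold almost surely.*

*(a) $\operatorname{av}g(nU_i)\to\mathbb Eg(G)$ as $n\to\infty$.*

*(b) As $m\to\infty$, $J_m(g)\to\mathbb Eg(G)$, and $\operatorname{av}g(mV_i)\to\mathbb Eg(G)$ uniformly in $n\ge m$.*

*(c) For any given admissible set $I$, $\operatorname{av}\log(mV_i)\to\psi(k)$ as $N\to\infty$ in $I$.*

*Proof.* By (4), $g(nU_1)$ and $g(mV_1)$ have uniformly exponential tails, so their means tend to $\mathbb Eg(G)$. Take $m=n$ and clip $g$ at $\pm C'\log n$. For large $C'$ this changes each average by $O(n^{-2})$ in $L_1$, which is summable. Lemma 3 applies to the clipped averages. This proves (a), and it shows that $\operatorname{av}g(mV_i)\to\mathbb Eg(G)$ along $m=n$.

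Given the $Y$ sequence, the variables $g(mV_i)$ are i.i.d. with mean $J_m(g)$. Their unconditional sixth moments are bounded, so

$$\mathbb E|\operatorname{av}g(mV_i)-J_m(g)|^6\le Cn^{-3}.$$

This is summable over the pairs with $m\le n$, so the difference tends to zero almost surely over those pairs. Taking $m=n$ identifies the limit of $J_m(g)$, and (b) follows.

For (c), we first show that

$$\Lambda:=\sup_m\int\exp\big(\tfrac12|\log(mV^{(m)})|\big)\,dQ<\infty\quad\text{a.s.}$$

Each ball $B(x,s^{(m)}(x))$ contains one of $Y_1,\dots,Y_m$. Hence (3) gives $Q\{mV^{(m)}\le t\}\le\beta t$, and so $\int(mV^{(m)})^{-1/2}dQ\le1+\beta$. Part (b) for the pair $(Q,Q)$ gives $\int mV^{(m)}dQ\to k$. These two facts bound $\Lambda$.

Let $\ell_K$ be the logarithm clipped at $\pm4K$. Condition on a $Y$ sequence for which $\Lambda<\infty$ and $J_m(\ell_K)\to\mathbb E\ell_K(G)$ for all integers $K$. Given $\varepsilon>0$, choose $K$ such that

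$$e^{-K}\Lambda\le\varepsilon,\qquad\mathbb E(\log w(X)-K)^+\le\varepsilon,\qquad|\mathbb E\ell_K(G)-\psi(k)|\le\varepsilon.$$

With $\zeta_i=(\tfrac12|\log(mV_i)|-\log w(X_i)-K)^+$, we have

$$|\log(mV_i)-\ell_K(mV_i)|\le2\zeta_i+2(\log w(X_i)-K)^+.$$

Since $w^{-1}dP\le dQ$, the conditional mean of $e^{\zeta_i}$ is at most $1+e^{-K}\Lambda\le e^\varepsilon$. By the inequalities of Markov and Hoeffding, the bounds

$$\operatorname{av}\zeta_i\le2\varepsilon,\qquad|\operatorname{av}\ell_K(mV_i)-J_m(\ell_K)|\le\varepsilon$$

fail with conditional probability at most $e^{-\varepsilon n}+2e^{-n\varepsilon^2/(32K^2)}$.

Suppose first that $I$ has at most $e^{o(n)}$ pairs for each $n$. The Borel-Cantelli lemma then gives $\limsup|\operatorname{av}\log(mV_i)-\psi(k)|\le8\varepsilon$, which proves (c) in this case.

For a general admissible $I$, fix an integer $L$ and round each $m$ down and up to the grid $\{\lceil2^{j/L}\rceil\}_j$. This leaves at most $e^{o(n)}$ pairs for each $n$. Since $V_i$ is nonincreasing in $m$, the average at $m$ lies between the two rounded averages up to an error $(\log2)/L+o(1)$. Let $L\to\infty$. $\square$

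The last lemma is where (C1) and (C2) enter. Let $P$ have density $p$, and put

$$f(x)=p(x)\langle x\rangle^d,\qquad F(x,t)=\frac{\langle x\rangle^dP(B(x,t))}{v_dt^d}.$$

By Lebesgue's differentiation theorem, $F(x,t)\to f(x)$ almost everywhere as $t\downarrow0$. Let $S_j=\{x:2^j\le\langle x\rangle<2^{j+1}\}$, so that $a_j=P(S_j)$. For $x\in S_j$, the ball $B(x,\langle x\rangle/2)$ lies in $S_{j-1}\cup S_j\cup S_{j+1}$. This union has mass $b_j=a_{j-1}+a_j+a_{j+1}$, where $a_{-1}=0$, and $\sum_jb_j\le3$.

**Lemma 5.** *Under (C1), $\sup_t\log^+F(x,t)$ is $P$-integrable. Under (C2), $\sup_{t\le L\langle x\rangle}\log^+(1/F(x,t))$ is $P$-integrable for every $L$.*

*Proof.* Let $y>2^d/v_d$. Then $F(x,t)>y$ forces $t<\langle x\rangle/2$. Apply (2) with $\mu$ equal to Lebesgue measure and $\nu$ equal to $P$ restricted to $S_{j-1}\cup S_j\cup S_{j+1}$. It shows that $\{x\in S_j:\sup_tF>y\}$ has volume at most $\beta b_j2^{(j+1)d}/y$. On $S_j\cap\{f\le\sqrt y\}$ we have $p\le2^{-jd}\sqrt y$. Summing over $j$,

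$$P\{\sup_tF>y\}\le P\{f>\sqrt y\}+3\beta2^d/\sqrt y.$$

Integration against $dy/y$ proves the first claim.

For the second, apply (2) with $\mu=P$ and $\nu$ equal to Lebesgue measure on $B(0,(L+1)2^{j+1})$. This gives

$$P\Big\{x\in S_j:\sup_{t\le L\langle x\rangle}1/F>y\Big\}\le C_L/y,$$

with $C_L\ge1$ independent of $j$. So $S_j$ contributes at most

$$\int_0^\infty\min(a_j,C_Le^{-z})\,dz=a_j\big(1+\log(C_L/a_j)\big)$$

to the integral. These terms are summable by (C2). $\square$

**Theorem 1.** *Let $P$ and $Q$ have Lebesgue densities, and fix $k\ge1$.*

*(i) If (C1) and (C2) hold, then for every admissible set $I$, almost surely $\widehat D_{n,m}\to D\in[0,\infty]$ as $N\to\infty$ in $I$.*

*(ii) If $D<\infty$ and (C1) or (C2) fails, there is a schedule with $\log m_n=O(n^2)$ along which $\limsup_n|\widehat D_{n,m_n}|=\infty$ almost surely.*

*(iii) If $D<\infty$, (C1) and (C2) hold, and $\limsup_nn^{-1}\log\log\bar m(n)>0$, then almost surely $\widehat D_{n,m}$ does not tend to $D$ as $N\to\infty$ in $\{m\le\bar m(n)\}$.*

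*Proof of (i).* Suppose first that $D<\infty$. The estimate (1) can be written as

$$\widehat D_{n,m}=\operatorname{av}\Big[\log(mV_i)-\log((n-1)U_i)+\log R(X_i,s_i)+\log F(X_i,r_i)-\log F(X_i,s_i)\Big].$$

By Lemmas 2 and 5, the averages of $\log F(X_i,r_i)$ and $\log F(X_i,s_i)$ have the same finite limit. Corollary 1 and Lemma 4(a) then give, almost surely,

$$\widehat D_{n,m}=D+\operatorname{av}\log(mV_i)-\psi(k)+o(1) \tag{6}$$

as $N\to\infty$ over all pairs. Lemma 4(c) completes this case.

Now let $D=\infty$. For $0<\varepsilon<1/2$, put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P$, so that $D(P\|Q_\varepsilon)\le\log(1/\varepsilon)$. Generate an i.i.d. sequence $Y'$ from $Q_\varepsilon$ by choosing a component at random for each draw, and let $Y$ be the subsequence drawn from $Q$. Almost surely, for all large $m$,

$$\{Y_1,\dots,Y_m\}\subset\{Y_1',\dots,Y_{2m}'\}. \tag{7}$$

Adding points cannot increase $s_i$. Hence $\widehat D_{n,m}\ge\widehat D'_{n,2m}-\log2$, where $\widehat D'$ is computed from $Y'$. The pairs $(n,2m)$ form an admissible set, so $\liminf\widehat D_{n,m}\ge D(P\|Q_\varepsilon)-\log2$. By lower semicontinuity of the divergence, this bound tends to infinity as $\varepsilon\downarrow0$.

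*Proof of (ii).* Along a schedule, unboundedness of the estimate is invariant under finite permutations of the pairs $(X_i,Y_i)$. By the Hewitt-Savage law it has probability zero or one. We therefore assume that the estimate is almost surely bounded along every schedule with $\log m_n=O(n^2)$, and we deduce (C2) and (C1).

Write $\widehat D_{n,m}=H'_{n,m}-H_n$, where

$$\kappa_m(x)=\log\frac{m\,s^{(m)}(x)^d}{\langle x\rangle^d},\qquad H'_{n,m}=\operatorname{av}\kappa_m(X_i),\qquad H_n=\operatorname{av}\log\frac{(n-1)r_i^d}{\langle X_i\rangle^d}.$$

*Step 1: $H_n$ is almost surely bounded.* Fix $m$. The function $\kappa_m$ is bounded above. To bound it below, use $s^{(m)}(x)\ge\min_{j\le m}\|x-Y_j\|$ and

$$\log^+\frac{\langle x\rangle}{\|x-y\|}\le\log(2\langle y\rangle)+\log^+\frac1{\|x-y\|}.$$

The $P$-integral of the last term is Lebesgue integrable in $y$, so it is finite for $Q$-almost every $y$. Thus $\kappa_m\in L_1(P)$ almost surely, and the strong law gives $\sup_n|H'_{n,m}|<\infty$.

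Suppose that $H_n$ is unbounded with probability $\eta>0$. Then so is $\widehat D_{n,m}$, for each fixed $m$. We can therefore choose $k+1=n_k<n_{k+1}<\cdots$ with

$$\mathbb P\Big(\max_{n_m\le n<n_{m+1}}|\widehat D_{n,m}|>m\Big)\ge\eta/2.$$

Infinitely many of these events occur with probability at least $\eta/2$. The schedule that equals $m$ on $[n_m,n_{m+1})$ satisfies $m_n\le n$ and contradicts our assumption.

*Step 2: the last summand.* By Step 1, $H'_{n,m_n}$ is almost surely bounded along every schedule with $\log m_n=O(n^2)$. Applying this to both $(m_n)$ and $(m_{n+1})$ gives

$$\kappa_{m_n}(X_n)=nH'_{n,m_n}-(n-1)H'_{n-1,m_n}=O(n)\quad\text{a.s.} \tag{8}$$

*Step 3: (C2) holds.* Let $h(x)=-\log Q(B(x,\langle x\rangle/2))$, and suppose that $\mathbb Eh(X)=\infty$. Then $\sum_n\mathbb P(h(X)>cn)=\infty$ for every $c>0$. So there is a sequence $c_n\uparrow\infty$ with $1\le c_n\le n$ and $\sum_n\mathbb P(h(X)>2nc_n)=\infty$. Almost surely, $h(X_n)>2nc_n$ infinitely often.

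Take $m_n=k\lceil e^{nc_n}\rceil$. The probability that $h(X_n)>2nc_n$ while $B(X_n,\langle X_n\rangle/2)$ contains one of $Y_1,\dots,Y_{m_n}$ is at most $m_ne^{-2nc_n}\le2ke^{-n}$. This is summable. Hence $\kappa_{m_n}(X_n)\ge nc_n-d\log2$ infinitely often, contradicting (8).

So $\mathbb Eh(X)<\infty$. On $S_j$ we have $\log(1/b_j)\le h+\log W$. By Lemma 1,

$$\sum_ja_j\log\frac1{a_j}=\sum_ja_j\log\frac1{b_j}+\sum_ja_j\log\frac{b_j}{a_j}\le\mathbb E[h(X)+\log W(X)]+3<\infty.$$

*Step 4: (C1) holds.* We have

$$H_n=\operatorname{av}\log((n-1)U_i)-\log v_d-\operatorname{av}\log F(X_i,r_i).$$

By (C2) and Lemma 5, the negative part of $\log f$ is $P$-integrable, and Lemma 2 applies to $\min(\log F,K)$ for every $K$. Together with Lemma 4(a), this gives

$$\limsup_nH_n\le\psi(k)-\log v_d-\mathbb E\min(\log f(X),K).$$

If (C1) failed, letting $K\to\infty$ would give $H_n\to-\infty$, contrary to Step 1.

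*Proof of (iii).* Choose $c\in(0,1)$ such that $\log\bar m(n)\ge e^{cn}$ for infinitely many $n$, and put $\varepsilon=c/(12k)$. The variables $Z_l=Q(B(X_1,\|X_1-Y_l\|))$ are i.i.d. uniform, and $V^{(m)}(X_1)$ is the $k$-th smallest of $Z_1,\dots,Z_m$.

Put $M_j=2^{j^2}$ and $M_j'=\lfloor(1+\varepsilon)M_j\rfloor$. Let $E_j$ be the event that

- $Z_l>1/M_j$ for all $M_{j-1}'<l\le M_j$, and
- $Z_l\le j^{-1/(2k)}/M_j$ for at least $k$ indices $M_j<l\le M_j'$.

These events are independent, and $\mathbb P(E_j)\ge c'j^{-1/2}$ for some $c'>0$ and all large $j$. By the Borel-Cantelli lemma, almost surely every large integer $J$ has some $j\in[J,2J]$ for which $E_j$ occurs. Also $\sum_jM_{j-1}'/M_j<\infty$, so almost surely $\min_{l\le M'_{j-1}}Z_l>1/M_j$ for all large $j$.

For large $j$, the event $E_j$ therefore implies

$$V^{(M_j')}(X_1)\le j^{-1/(2k)}\,V^{(M_j)}(X_1).$$

The other $V_i$ are nonincreasing in $m$. Take $n$ from the above subsequence, $J=\lceil e^{cn/3}\rceil$, and $j\in[J,2J]$ such that $E_j$ occurs. For large $n$ we have $M_j'\le\bar m(n)$. As $m$ moves from $M_j$ to $M_j'$, the increment of $\operatorname{av}\log(mV_i)$ is at most

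$$\varepsilon-\frac{\log j}{2kn}\le\varepsilon-\frac c{6k}=-\varepsilon.$$

By (6), the estimate does not converge to $D$ in the region. $\square$

**Corollary 2.** *Let $P$ and $Q$ have densities and $D<\infty$. Then $\widehat D_{n,m_n}\to D$ almost surely along every schedule if and only if (C1) and (C2) hold. The unrestricted limit $\lim_{n,m\to\infty}\widehat D_{n,m}=D$ always has probability zero.*

## 3 Estimation of the Divergence from Ranks

Conditions (C1) and (C2) arise because (1) measures balls by their volume. We can measure them instead by the number of sample points they contain. Among the pooled neighbors of $X_i$, the $k$-th nearest point of the $Y$ sample has rank $k+A_i$, and the $k$-th nearest point of the $X$ sample has rank $k+A_i'$. Define

$$\widetilde D_{n,m}=\frac1n\sum_{i=1}^n\big[\psi(k+A_i)-\psi(k+A_i')\big]+\psi(m+1)-\psi(n). \tag{9}$$

If $P$ and $Q$ give zero mass to every sphere, as measures with densities do, we use (9) directly. For arbitrary $P$ and $Q$, we first append an independent uniform coordinate on $[0,1]$ to every observation. This leaves the divergence unchanged. It also makes every sphere in $\mathbb R^{d+1}$ null, because a line meets a sphere in at most two points. We may therefore assume throughout this section that spheres are null.

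**Lemma 6.** *Let $D<\infty$ and $\lambda=n/m$. As $N\to\infty$,*

$$\begin{aligned}\mathbb E\psi(k+A_1)&=\psi(k)+\mathbb E\log\big(1+\lambda w(X)\big)+o(1),\\ \mathbb E\psi(k+A_1')&=\psi(k)+\mathbb E\log\big(1+1/(\lambda w(X))\big)+o(1).\end{aligned}$$

*Proof.* Define

$$\Phi(z)=\int_0^1(1-t)^{k-1}\frac{1-e^{-tz}}t\,dt.$$

Since $0\le z\Phi'(z)\le1$, the function $\Phi$ is 1-Lipschitz in $\log z$. Moreover,

$$\frac d{dz}\mathbb E\Phi(zG)=k\int_0^1\frac{(1-t)^{k-1}}{(1+tz)^{k+1}}\,dt=\frac1{1+z},$$

by the substitution $v=(1-t)/(1+tz)$. Hence $\mathbb E\Phi(zG)=\log(1+z)$.

Let $T$ be binomial with parameters $l\ge1$ and $\pi$. Summing a geometric series gives

$$\mathbb E\psi(k+T)-\psi(k)=\int_0^1(1-t)^{k-1}\frac{1-(1-t\pi)^l}t\,dt.$$

For $z\in[0,1]$ we have $0\le e^{-lz}-(1-z)^l\le lz^2e^{-lz}\le z$. So the last integral differs from $\Phi(l\pi)$ by at most $\pi$.

Given $X_1$ and the $Y$ sample, $A_1$ is binomial with $l=n-1$ and $\pi=P(B(X_1,s_1))=V_1R(X_1,s_1)$. Since $s_1\to0$ almost surely, $\mathbb E\pi\to0$. By Lemma 1 and dominated convergence,

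$$\mathbb E\big|\log R(X_1,s_1)-\log w(X_1)\big|\to0.$$

Therefore $\mathbb E\psi(k+A_1)-\psi(k)=\mathbb E\Phi((n-1)V_1w(X_1))+o(1)$.

The variable $V_1$ is independent of $X_1$. It has the law of $G/G'$, where $G'$ is the sum of $G$ and an independent Gamma$(m+1-k,1)$ variable. Replacing $(n-1)G/G'$ by $\lambda G$ costs at most $\log\frac n{n-1}+\mathbb E|\log(G'/m)|$, which tends to zero. This proves the first formula.

Given the $X$ sample, $A_1'$ is binomial with $l=m$ and $\pi=U_1/R(X_1,r_1)$. The same argument, with $G'$ now of shape $n$, proves the second formula. $\square$

**Theorem 2.** *For all Borel probability measures $P$ and $Q$ on $\mathbb R^d$ and every fixed $k\ge1$,*

$$\mathbb P\Big(\lim_{n,m\to\infty}\widetilde D_{n,m}=D(P\|Q)\Big)=1.$$

*The limit is unrestricted, and the value $+\infty$ is allowed.*

*Proof.* Suppose first that $D<\infty$. Note that $\psi(m+1)-\psi(n)=-\log\lambda+o(1)$.

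*Balanced pairs.* Lemma 3 applies to $\psi(k+A_i)$ and to $\psi(k+A_i')$. By Lemma 6, the difference of their averages is

$$\mathbb E\log\frac{1+\lambda w(X)}{1+1/(\lambda w(X))}+o(1)=\log\lambda+D+o(1),$$

as required.

*Unbalanced pairs.* Let $M=\max(n,m)>N^{3/2}$. We first treat the count of points from the larger sample. Put

$$(T_i,\pi_i,\tau_i)=\begin{cases}\big(A_i',\ U_i/R(X_i,r_i),\ nU_i\big)&\text{if }m>n^{3/2},\\ \big(A_i,\ V_iR(X_i,s_i),\ mV_i\big)&\text{if }n>m^{3/2}.\end{cases}$$

Given $\pi_i$, the count $T_i$ is binomial with success probability $\pi_i$ and with $M$ or $M-1$ trials. Also $N\pi_i\ge\tau_i/W(X_i)$. We claim that, almost surely,

$$\operatorname{av}\big|\psi(k+T_i)-\log(M\pi_i)\big|\to0. \tag{10}$$

Consider the indices with $\pi_i\ge M^{-5/6}$. For $0<\varepsilon<1$, Chernoff's bound shows that $T_i$ has relative deviation more than $\varepsilon$ from its conditional mean with probability at most $2\exp(-\varepsilon^2M^{1/6}/6)$. At most $2M^2$ triples $(n,m,i)$ have a given $M$. By the Borel-Cantelli lemma, these summands of (10) tend to zero uniformly.

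For the other indices, put $y_i=-\log(N\pi_i)$. Since $N<M^{2/3}$, we have $y_i\ge\frac16\log M$ and $\log(1/\pi_i)\le5y_i$. For large $M$, the summand is at most $2\log M+\log(1/\pi_i)\le17y_i$. Fix $K$. For large $M$ we have $y_i\ge4K$, and then

$$17y_i\le34(y_i-2K)\le34\big[(\log W(X_i)-K)^++(-\log\tau_i-K)^+\big].$$

By the strong law and Lemma 4(a) and (b), the average of the bracket over all $i\le n$ tends to

$$\mathbb E(\log W(X)-K)^++\mathbb E(-\log G-K)^+.$$

This vanishes as $K\to\infty$, which proves (10).

If $m>n^{3/2}$, then (10), Lemma 4(a) and Corollary 1 give

$$\operatorname{av}\psi(k+A_i')=\psi(k)-\log\lambda-D+o(1).$$

The count $A_i$ is nonincreasing in $m$. Comparison with the balanced pair $(n,m_0)$, where $m_0=\lfloor n^{3/2}\rfloor$, gives

$$0\le\operatorname{av}\psi(k+A_i)-\psi(k)\le\mathbb E\log\big(1+nw(X)/m_0\big)+o(1)\to0.$$

If $n>m^{3/2}$, then (10), Lemma 4(b) and Corollary 1 give

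$$\operatorname{av}\psi(k+A_i)=\psi(k)+\log\lambda+D+o(1).$$

Apply (3) to the counting measure of $X_1,\dots,X_n$. It shows that each $Y_j$ lies in at most $\beta(k+1)$ of the balls $B(X_i,r_i)$. Hence

$$0\le\operatorname{av}\psi(k+A_i')-\psi(k)\le\operatorname{av}A_i'\le\beta(k+1)m/n\to0.$$

In both cases, substitution in (9) gives $\widetilde D_{n,m}\to D$.

*Infinite divergence.* Use the coupling (7). Adding points to the $Y$ sample cannot increase $A_i$ or decrease $A_i'$. Also $\psi(2m+1)-\psi(m+1)\le\log2$. The finite case therefore gives $\liminf\widetilde D_{n,m}\ge D(P\|Q_\varepsilon)-\log2$, and we let $\varepsilon\downarrow0$. $\square$

## 4 Examples

The conditions of Theorem 1 are usually easy to check. Gibbs' inequality gives

$$\sum_ja_j\log(1/a_j)\le\sum_ja_j\log\big((j+1)(j+2)\big),$$

so $\mathbb E\log\log(e+\|X\|)<\infty$ implies (C2). Both conditions hold if $\int p\log^+p<\infty$ and $\mathbb E\log\langle X\rangle<\infty$. This covers every pair that satisfies the hypotheses of [2], since those imply a finite logarithmic moment and $\int p^{1+\varepsilon}<\infty$ for some $\varepsilon>0$.

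Three densities on the line show that the criterion reaches further, and that neither condition implies the other.

- Let $p(x)=1/(x\log^2x)$ on $(e,\infty)$. Then $f$ is bounded and $a_j\asymp j^{-2}$, so both conditions hold. The estimate (1) converges along every schedule for every density $q$, although the differential entropy of $P$ and $\mathbb E\log X$ are infinite.
- Let $p(x)=1/(x\log x\,(\log\log x)^2)$ on $(e^e,\infty)$. Then $a_j\asymp1/(j\log^2j)$, so (C1) holds and (C2) fails.
- Let $p(x)=1/(x\log^2x)$ on $(0,1/e)$. Then (C2) holds and (C1) fails.

The schedules in Theorem 1(ii) can be very unequal. Our last example shows that the statement of [11] also fails for $m=n$, and that even there (C1) cannot be replaced by any weaker moment of $\log^+p$.

**Proposition 1.** *Fix $k\ge1$ and a nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(t)=o(t)$ as $t\to\infty$. There is a density $p$ on $[0,1]$ with $\mathbb E\Psi(\log^+p(X))<\infty$ such that, for $Q=P$,*

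$$\liminf_n\widehat D_{n,n}=-\infty\quad\text{a.s.}$$

*Moreover, $\widehat D_{n,n}$ is not bounded in probability.*

*Proof.* We choose integers $n_1=1$ and $n_j\ge\max(2n_{j-1},4k)$ recursively. Let $I_j=[2^{-j},2^{-j}+e^{-jn_j}]$. Let $P$ spread mass $c/n_j$ uniformly on $I_j$, where $c\in[1/2,1]$ is the normalizing constant. For $j\ge2$, the interval $I_j$ is at distance at least $2^{-j-1}$ from the earlier intervals.

Let $P_j$ be $P$ conditioned on $I_1\cup\dots\cup I_{j-1}$. It depends only on $n_1,\dots,n_{j-1}$, and it has a bounded density and compact support. Consider two samples from $P_j$, of sizes $n-1$ and $n-k$. By Theorem 1(i), the average of $\log(s_i/r_i)$ tends to zero almost surely. By compactness, so does the largest of all the radii $r_i,s_i$.

Choose $n_j$ so large that, at $n=n_j$, with probability at least $1/2$ this average is at most $1$ and all radii are below $2^{-j-1}$. We also require $\Psi(jn_j)/n_j\le2^{-j}$. Since $p\le e^{jn_j}$ on $I_j$, this ensures that $\mathbb E\Psi(\log^+p(X))<\infty$.

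Now sample from $P$ with $n=m=n_j$. Let $E_j$ be the event that $I_j$ contains exactly one point of the $X$ sample and exactly $k$ points of the $Y$ sample, while all other points lie in earlier intervals. The earlier intervals have total mass at least $1-2/n$, so

$$\mathbb P(E_j)\ge c\binom nk\Big(\frac cn\Big)^k\Big(1-\frac2n\Big)^{2n}\ge2^{-9}(2k)^{-k}.$$

Given $E_j$, the other points form independent samples from $P_j$ of sizes $n-1$ and $n-k$. With conditional probability at least $1/2$, they satisfy the two bounds above, and then the points in $I_j$ do not affect their radii. The single $X$ point in $I_j$ has $r_i\ge2^{-j-1}$ and $s_i\le e^{-jn_j}$. Thus, with probability bounded below uniformly in $j$,

$$\widehat D_{n_j,n_j}\le1+\frac{-jn_j+(j+1)\log2}{n_j}+\log2\le3-j.$$

So the estimate is not bounded in probability, and its lower limit is $-\infty$ with positive probability. By the Hewitt-Savage law, that probability is one. $\square$

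By Theorem 2, the rank estimate converges almost surely to the divergence in all of these examples.

## 5 Conclusions

For finite divergence, the usual fixed-$k$ estimate converges almost surely along all schedules exactly when $P$ satisfies (C1) and (C2). Nothing further is needed from $Q$. Under these conditions, convergence over the region $m\le\bar m(n)$, with $\bar m(n)\to\infty$, holds exactly when $\log\log\bar m(n)=o(n)$. Replacing volumes by ranks removes both restrictions, as well as the need for densities, absolute continuity and finite divergence.

The necessity of (C1) and (C2) concerns convergence along all schedules. For the single schedule $m=n$, we have shown that they are sufficient and that the moment in (C1) is the weakest possible, but we have not characterized the individual pairs for which the estimate converges. Our results give no rates of convergence.

## References

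[1] T. B. Berrett and R. J. Samworth. Efficient two-sample functional estimation and the super-oracle phenomenon. *Annals of Statistics*, 51(2), 2023.

[2] A. Bulinski and D. Dimitrov. Statistical estimation of the Kullback-Leibler divergence. arXiv:1907.00196, 2019.

[3] L. Devroye and L. Györfi. On the consistency of the Kozachenko-Leonenko entropy estimate. arXiv:2102.12952, 2021.

[4] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[5] L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, 23(2):95–101, 1987.

[6] A. Kraskov, H. Stögbauer, and P. Grassberger. Estimating mutual information. *Physical Review E*, 69:066138, 2004.

[7] N. Leonenko, L. Pronzato, and V. Savani. A class of Rényi information estimators for multidimensional densities. *Annals of Statistics*, 36(5):2153–2182, 2008.

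[8] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[9] M. Noshad, K. R. Moon, S. Yasaei Sekeh, and A. O. Hero. Direct estimation of information divergence using nearest neighbor ratios. arXiv:1702.05222, 2017.

[10] D. Pál, B. Póczos, and C. Szepesvári. Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. In *Advances in Neural Information Processing Systems 23*, 2010.

[11] F. Pérez-Cruz. Estimation of information theoretic measures for continuous random variables. In *Advances in Neural Information Processing Systems 21*, 2008.

[12] B. C. Ross. Mutual information between discrete and continuous data sets. *PLoS ONE*, 9(2):e87357, 2014.

[13] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

[14] Q. Wang, S. R. Kulkarni, and S. Verdú. Divergence estimation of continuous distributions based on data-dependent partitions. *IEEE Trans. Information Theory*, 51(9):3064–3074, 2005.

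[15] Q. Wang, S. R. Kulkarni, and S. Verdú. Divergence estimation for multidimensional densities via $k$-nearest-neighbor distances. *IEEE Trans. Information Theory*, 55(5):2392–2405, 2009.

[16] P. Zhao and L. Lai. Minimax optimal estimation of KL divergence for continuous distributions. arXiv:2002.11599, 2020.
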